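# Thin Grids and the Cost of Projected Counting in Abstract Argumentation on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the projected extensions of an argumentation framework takes time double or triple exponential in the treewidth, depending on the semantics. We determine which graphs need these towers, among graphs that exclude a fixed minor. The treewidth can be replaced by the largest $k$ such that the graph has a $k\times 2^k$ grid minor in the double exponential case, and a $k\times 2^{2^k}$ grid minor in the triple exponential case.

The resulting bounds are optimal, up to a constant factor at the top of the tower, on every class of such graphs. This lower bound assumes that 3-SAT needs circuits of size $2^{N^{\Omega(1)}}$, and it lets instances delete parts of the graph and subdivide each edge once.

The main tool is a grid theorem that separates the two side lengths. For $k\le m$, a graph that excludes a fixed minor and the $k\times m$ grid has a tree decomposition with adhesion $O(k)$ and width $m^{O(1)}$.

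## 1 Introduction

In abstract argumentation [6], a debate is a directed graph of attacks, and a semantics selects sets of arguments called extensions. Fichte, Hecher, and Meier [10] study how to count the extensions containing a given argument, and how to count their distinct restrictions to a set of projection arguments. Six semantics give twelve problems. In terms of the treewidth of the underlying graph, three of them take single exponential time, six take double exponential time, and three take triple exponential time.

The known lower bounds for such towers construct *some* hard graphs of each treewidth. They say little about a given graph. For instance, a chain of $k\times k$ grids joined by single edges has treewidth $k$, yet all twelve problems can be solved on it in time $2^{k^{O(1)}}n^{O(1)}$. So what does a graph have to contain for the second or third exponential to be needed?

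We answer this for graphs that exclude a fixed minor. Let $\exp_0(x)=x$ and $\exp_{\ell+1}(x)=2^{\exp_\ell(x)}$. Define

$$\kappa_\ell(G)=\max\{k\ge1 : \text{the } k\times \exp_{\ell-1}(k)\text{ grid is a minor of } G\},$$

with $\kappa_\ell(G)=1$ if there is no such $k$. On these graphs $\kappa_1$ is proportional to the treewidth [5]. The values $\kappa_2$ and $\kappa_3$ can be smaller by one and two exponentials.

We prove the following for $K_t$-minor-free graphs, with $t$ fixed.

- A graph without a $k\times m$ grid minor, where $k\le m$, has a tree decomposition with adhesion $O(k)$ and width $O(m^7)$ (Theorem 7).
- Each of the nine problems whose tower has height $\ell\in\{2,3\}$ can be solved in time $\exp_\ell(O(\kappa_\ell))\cdot n^{O(1)}$ (Theorem 9).
- Every graph $G$ with large $\kappa_\ell(G)$ can host, after deletions and at most one subdivision per edge, an encoding of any 3-CNF formula of size $\exp_{\ell-1}(\Omega(\kappa_\ell(G)))$ (Theorem 12). Under a circuit hypothesis for 3-SAT, the upper bound is therefore optimal on every class, up to the constant at the top of the tower (Theorem 14).

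The same bounds hold for quantified circuits with any fixed number $\ell\ge 2$ of quantifier blocks (Proposition 16).

**Related work.** Dynamic programming (DP) for argumentation is developed in [8, 10], and Dunne [7] proved hardness for planar frameworks. Tower lower bounds come from trading width for quantifiers [1, 11, 18, 23], an idea that we reuse. Marx [19] and Kreutzer and Tazari [17] prove lower bounds for whole families of graph classes, in settings where treewidth is the relevant parameter.

Bidimensionality [4, 5] and the planar bounds of Gu and Tamaki [15] relate grid minors to the *width* of decompositions. Geelen and Joeris [13] and Rambaud [24] characterize related anisotropic structure in general graphs. To our knowledge, their results do not give a width polynomial in $m$ with an exponent independent of $k$. We need this together with adhesion linear in $k$.

Our planar proof borrows distances through faces from Robertson and Seymour [25] and the merging of terminals from Chekuri and Korula [2]. Choosing the middle of a bundle of parallel paths is the idea behind the thin trees of Oveis Gharan and Saberi [22].

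## 2 Formal Background

We fix $t\ge5$. Hidden constants may depend on $t$ and $\ell$. By $N(C)$ we denote the set of vertices outside $C$ that have a neighbor in $C$.

**Abstract Argumentation.** A *framework* is a digraph $F=(A,R)$ of arguments and attacks. Its *underlying graph* is the simple graph obtained by ignoring directions and self-attacks.

A set $E\subseteq A$ is *conflict-free* if no attack has both ends in $E$. Its *labeling* assigns *in* to the members of $E$, *out* to the arguments that they attack, and *und* to the rest. These labelings are exactly the maps satisfying (L1) and (L2) below.

- (L1) An attack from an in-argument ends at an out-argument.
- (L2) Every out-argument has an in-attacker.
- (L3) An attack on an in-argument starts at an out-argument.
- (L4) Every und-argument has an und-attacker.

The set is *admissible* if (L3) also holds, *complete* if (L3) and (L4) hold, and *stable* if no argument is und. It is *preferred* if it is a maximal admissible set, or equivalently a maximal complete set. Its *range* consists of the arguments that are not und. *Semi-stable* and *stage* extensions have inclusion-maximal range among the admissible and the conflict-free sets, respectively.

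**Problems of Interest.** Given $F$ and an argument $q$, the problem #Cred asks for the number of extensions containing $q$. Given also $P\subseteq A$, the problem #PCred asks for the number of distinct sets $E\cap P$ among these extensions $E$. We assign *levels* as follows.

| | admissible, complete, stable | preferred, semi-stable, stage |
|---|---|---|
| #Cred | 1 | 2 |
| #PCred | 2 | 3 |

An instance is *on* a graph $G$ if its underlying graph arises from a subgraph of $G$ by subdividing each edge at most once. Subdivisions serve only to adjust the parity of attack paths.

**Tree Decompositions.** An *$(a,w)$-decomposition* is a tree decomposition whose bags have at most $w$ vertices and whose adjacent bags share at most $a$ vertices. The latter quantity is the *adhesion*. We always take $a\ge1$.

A rooted $(a,w)$-decomposition defines a forest of connected sets, which we call *pieces*. The roots are the components of the graph. The *core* $C_0$ of a piece $C$ is its intersection with the topmost bag that meets it. The children of $C$ are the components of $C\setminus C_0$. By induction, $N(C)$ lies in that bag and in its parent bag. Hence $|N(C)|\le a$ and $|C_0\cup N(C)|\le w$.

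A vertex set $W$ is *$K$-unbreakable* if every separation $(V_1,V_2)$ of order at most $K$ has $|V_1\cap W|\le K$ or $|V_2\cap W|\le K$.

**Theorem 1** (Cygan et al. [3]). *Given an $n$-vertex graph and $K$, one can compute in time $2^{O(K\log K)}n^{O(1)}$ a tree decomposition of adhesion at most $K$ whose bags are $K$-unbreakable.*

We also need a standard consequence of sparsity.

**Lemma 2.** *There is a constant $d$ with the following property. Let $Y$ be a vertex set in a $K_t$-minor-free graph, and consider disjoint connected sets outside $Y$. At most $d|Y|$ of them have more than $d$ neighbors in $Y$, and they have at most $d|Y|+1$ distinct neighborhoods in $Y$.*

*Proof.* Go through the sets. If one has two nonadjacent neighbors in $Y$, use it to add an edge between them. The resulting graph on $Y$ is a minor, so its degeneracy is bounded. It has $O(|Y|)$ edges and $O(|Y|)$ nonempty cliques, all of bounded size. The neighborhood of every unused set is a clique. ∎

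## 3 Graphs Without a Thin Grid

By Theorem 1, it suffices to bound the size of unbreakable sets. We do this first for planar graphs. Throughout, $k\ge2$ and $m\ge3$.

**Plane Graphs.** Let $G$ be a connected graph drawn on the sphere. Put a point in every face and join it to every corner of that face. This gives a triangulation $\widehat G$. The word *vertex* will always mean a vertex of $G$.

Old edges have length $1$ and new edges have length $1/2$. Distances refer to these lengths. A *route* is a walk in $\widehat G$ between vertices. It meets a subgraph of $G$ only if they share a vertex. The set $B(s,\rho)$ of vertices within integer distance $\rho$ of a vertex $s$ is connected in $G$, because face boundaries are connected. A *ring* is a cycle of $\widehat G$. Its length equals its number of vertices.

A closed walk *separates* two points outside it if a generic curve between them crosses it an odd number of times. If a sum modulo 2 of closed walks avoiding the two points separates them, then one of the summands does.

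**Lemma 3.**

1. *If a vertex set $S$ separates $u,v\notin S$ in $G$, then a ring with all its vertices in $S$ separates them.*
2. *Let $X$ be a connected subgraph of $\widehat G$ containing a vertex. Let $y$ be a vertex at distance more than $n$ from the vertices of $X$. Then $G$ has disjoint cycles $C_1,\dots,C_n$, nested in this order, that separate $X$ from $y$. Every vertex of $C_j$ has distance exactly $j$ from the vertex set of $X$.*
3. *If $G$ has $k$ disjoint nested cycles and $m$ disjoint paths from the first to the last, then it has a $k\times m$ grid minor.*

*Proof.* (1) Let $U$ be the component of $u$ in $G-S$. Take all triangles of $\widehat G$ at edges of $G$ with an end in $U$. Their boundary modulo 2 separates $u$ from $v$, and its vertices lie in $S$. One of its cycles separates $u$ from $v$.

(2) Take all faces of $G$ that have a vertex at distance less than $j$. Their boundary modulo 2 separates $X$ from $y$, and its vertices have distance exactly $j$. Choose a separating cycle $C_j$ in it. Shortest routes from $X$ to $C_j$ avoid $C_{j+1}$, which gives the order.

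(3) Take a smallest plane minor with such cycles $C_1,\dots,C_k$ and paths. Each path meets $C_1$ and $C_k$ only at its ends. By deleting and contracting, every vertex lies on both a cycle and a path, and every edge lies on exactly one of the two. No path edge is a chord of a cycle, since the cycle could be rerouted along it. So path edges join consecutive cycles.

Suppose that a path contains consecutive vertices $u,v,u'$ with $u,u'\in C_j$ and $v\in C_{j+1}$. Choose $j$ minimal, and note that $j\ge2$. The two edges and an arc of $C_j$ bound a disk that meets $C_{j+1}$ only in $v$. If this arc is a single edge, reroute the path along it and delete the two edges. Otherwise an inner vertex of the arc has both its path neighbors on $C_{j-1}$. Both cases contradict minimality.

Thus every path meets every cycle exactly once. By planarity they form a cylindrical grid. ∎

Fix the constants

$$h=2k+1,\qquad b=4h,\qquad g=60h,\qquad r=70h,\qquad K=2000k\ge 10r+5 .$$

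For the next two proofs, suppose that $G$ has no $k\times m$ grid minor and has a $K$-unbreakable set $W$ with $|W|\ge 5Km^3$. We call the members of $W$ *terminals*. A ring of length at most $K$ has exactly one closed side with at most $K$ terminals, its *small side*.

**Lemma 4.** *Under these assumptions, every vertex $s$ lies in nested closed disks $D_1(s),\dots,D_{5r}(s)$ such that $D_j(s)$ is bounded by a cycle of $G$ at distance $j$ from $s$, and $D_{4r}(s)$ contains at most $2mK$ terminals.*

*Proof.* Fix a shortest-path tree of $\widehat G$ rooted at $s$. The non-tree edges form a spanning tree of the dual. The two sides of the fundamental cycle of such an edge $e$ correspond to the two components of this dual tree minus $e$.

Call $e$ *near* if both its ends have distance at most $5r+2$ from $s$. Its fundamental cycle then has length at most $K$. Two small sides cannot cover the sphere. So, by the Helly property of subtrees, some triangle $\Delta$ lies on the large side for every near edge.

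If all three corners of $\Delta$ had distance at most $5r+2$, then $\Delta$ and at most three small sides would cover the sphere, giving $|W|\le 3K+2$. Hence $\Delta$ has a vertex $y$ at distance more than $5r+1$. Lemma 3(2) gives cycles $C_1,\dots,C_{5r}$ separating $s$ from $y$. Let $D_j(s)$ be the side of $C_j$ that contains $s$.

For a non-tree edge $e$, let $S_e$ be the closed side of its fundamental cycle that does not contain $\Delta$. A closed walk is the sum of the fundamental cycles of its non-tree edges. Therefore:

(∗) A point that a closed walk separates from the interior of $\Delta$ lies in $S_e$ for some non-tree edge $e$ of that walk.

If $e$ is incident with a vertex in $D_{5r}(s)$, then $S_e$ contains at most $K$ terminals. This is clear if $e$ is near. Otherwise $e$ lies inside $C_{5r}$, and (∗) applied to its midpoint gives $S_e\subseteq S_{e'}$ for an edge $e'$ of $C_{5r}$, which is near.

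By Lemma 3(3) and Menger's theorem, fewer than $m$ vertices in the annulus between $C_{4r+1}$ and $C_{4r+k}$ separate $s$ from $y$. Lemma 3(1) turns them into a ring with fewer than $2m$ edges. This ring avoids $D_{4r}(s)$ and separates it from the interior of $\Delta$. Now (∗) gives the bound. ∎

Since balls are connected, $B(s,j-1)$ lies in the interior of $D_j(s)$.

**Lemma 5.** *In a connected planar graph without a $k\times m$ grid minor, every $2000k$-unbreakable set has fewer than $10^4km^3$ vertices.*

*Proof.* We derive a contradiction from the assumptions above. The plan is to join many distant vertices by a tree whose branches keep away from each other. The cycles around that tree will form the grid.

*Step 1: sites.* For each terminal $v$, choose a ring $\gamma_v$ of length at most $g$ whose small side contains $v$ and is inclusion-maximal. A triangle at $v$ shows that such rings exist. Choose a vertex $s_v$ on $\gamma_v$.

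Suppose that $s_{v'}\in D_{2r+1}(s_v)$. The ring $\gamma_{v'}$ is too short to leave $D_{4r}(s_v)$. Since $|W|>(2m+1)K$, its small side lies in that disk, and so does $v'$. For fixed $v$ there are thus at most $2mK$ such $v'$.

A digraph of out-degree at most $2mK$ has an independent set containing a $1/(4mK+1)$ fraction of its nodes. We can therefore select $m^2$ of the vertices $s_v$, called *sites* $s_i$, such that

$$s_j\notin D_{2r+1}(s_i)\quad\text{for } i\ne j. \tag{1}$$

In particular, the sets $B(s_i,r)$ are disjoint. Call $B_i=B(s_i,g)$ the *ball* and $Z_i=B(s_i,g+h)$ the *zone* of $s_i$.

No set of at most $g$ vertices outside the balls separates two sites. Otherwise Lemma 3(1) gives a ring $\gamma$ of length at most $g$ that avoids the balls and has a site $s_v$ on its small side. All of $\gamma_v$ is within distance $g/2$ of $s_v$, so the two rings are disjoint. The small side of $\gamma$ then properly contains that of $\gamma_v$, against maximality.

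*Step 2: shielded paths.* We use the reduction lemma for element connectivity [2, 16]. It concerns a graph with an independent set of marked vertices, no two of which can be separated by fewer than $g$ unmarked vertices. It states that any edge between unmarked vertices can be either deleted or contracted so that this property persists.

Apply it exhaustively, with the contracted balls as marked vertices. We obtain disjoint connected sets outside the balls, called *links*. For every bipartition of the sites, at least $g$ links are adjacent to balls on both sides.

We now merge the sites into clusters, starting from singletons. The *body* of a cluster is a connected subgraph formed by its balls and the paths chosen in earlier merges.

Suppose that $c\ge2$ clusters remain, and contract a spanning tree of each body. Discard the links adjacent to fewer than two clusters. Each cluster is still adjacent to at least $g$ links. By Euler's formula, the links adjacent to three or more clusters account for at most $6c$ of these adjacencies. So at least $(g-6)c/2$ links are adjacent to exactly two clusters. In each of them choose a path that joins the two bodies. These paths form a plane multigraph on the clusters.

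Two parallel edges belong to the same *bundle* if they bound a disk with no other cluster inside. By Euler's formula there are at most $3c$ bundles. Some bundle therefore has at least $(g-6)/6\ge2b+1$ members.

Take consecutive members $L_{-b},\dots,L_b$ of this bundle, and merge its two clusters along $L_0$. For this merge $e$, call $M_e=L_0$ its *middle path* and $M'_e=L_b$ its *spare path*. Their vertices lie outside the balls.

The *window* of $e$ is the open disk between $L_{-b}$ and $L_b$ that contains $L_0$. It contains no third cluster. It also avoids every later middle path, because the link of such a path is adjacent to a third cluster. A route of length less than $b$ that starts on $M_e$ and avoids the two bodies cannot leave the window.

Call a route *free* if it avoids all balls. We claim:

(†) A free route of length less than $b$ that starts on $M_e$ meets neither $M'_e$ nor another middle path.

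Suppose that such a route joins two middle paths, and take a shortest one over all pairs. It meets no third middle path. So it avoids the bodies at the time of the earlier of the two merges, and stays in the window of that merge. This is impossible. It follows that every route as in (†) avoids the bodies at the time of $e$. It stays in the window, and so misses $M'_e$.

*Step 3: a tree.* The path $M_e$ cannot enter the zone of a site outside the two clusters merged by $e$. Indeed, a shortest route from it to that site's ball would have length at most $h$ and avoid all other balls. By (†) it would avoid the two bodies, and yet it would leave the window.

Hence $M_e$ has a subpath from a zone of one cluster to a zone of the other whose inner vertices avoid all zones. Call it the *segment* of $e$. The segments define a spanning tree $\mathcal T$ on the sites.

Every site $s_i$ has degree less than $m$ in $\mathcal T$. To see this, extend each of its segments through the zone at the other end to the site there. By (1), these disjoint paths cross the cycles at distances $r+1,\dots,r+k$ around $s_i$, so Lemma 3(3) applies. Since there are $m^2$ sites, at least $m$ of them are *inner* sites, meaning that they are not leaves of $\mathcal T$.

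Fix a shortest-path tree of $\widehat G$ at each site. Extend the segment of $e$ along these trees to its two sites, and call the resulting path $\alpha_e$. Each vertex of $\alpha_e$ outside the balls is joined to $M_e$ by a free route of length at most $h$. Since $3h<b$, (†) implies:

(‡) No free route of length at most $h$ joins two different paths $\alpha_e$ and $\alpha_f$.

Let $X$ be the union of the paths $\alpha_e$ between inner sites. It is a tree. It consists of one subtree $X_i$ in the zone of each inner site, and of the segments joining these subtrees.

*Step 4: the grid.* By Lemma 3(2), take cycles $C_1,\dots,C_k$ separating $X$ from one leaf site. For each vertex $v$ of $C_k$, fix a route of length $k$ to a vertex $\pi(v)$ of $X$. Every edge $uv$ of $C_k$ then gives a route $Q$ of length $h$ from $\pi(u)$ to $\pi(v)$. Let $Q'$ be the path in $X$ with the same ends. We show that the closed walk $Q+Q'$ separates no two leaf sites.

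- Suppose that $Q$ meets a ball $B_i$. Then its vertices lie in $Z_i$, the site $s_i$ is inner, and $Q'\subseteq X_i$. The closed walk lies in $D_{2r+1}(s_i)$, which contains no leaf site by (1).
- Suppose that $Q$ is free. By (‡), $Q'$ is a free subpath of a single $\alpha_e$. By (†), the closed walk avoids all balls, the path $M'_e$, and all middle paths other than $M_e$. Together these form a connected subgraph that contains every site.

The paths $Q'$ concatenate to a closed walk $\omega$ in the tree $X$, which vanishes modulo 2. So the walks $Q+Q'$ sum to $C_k$. Consequently $C_k$ separates $X$ from *all* leaf sites.

Let $e$ join an inner site $s_i$ to a leaf. Then $\alpha_e$ meets $C_k$ in a vertex $v$. By (‡), the route from $v$ to $\pi(v)$ meets a ball, so $v$ and $\pi(v)$ lie in a common zone. The only zone that meets both $\alpha_e$ and $X$ is $Z_i$. Thus $\omega$ visits $X_i$.

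Every inner site lies on a path of $\mathcal T$ between two leaves. Hence $\omega$ visits $X_j$ for every inner site $s_j$. In both cases above, a path $Q'$ that meets $X_j$ has an end in $X_j$. So $C_k$ has a vertex within distance $g+h+k\le r$ of $s_j$.

The connected set $B(s_j,r)$ therefore contains a path of $G$ from $C_1$ to $C_k$. We obtain at least $m$ disjoint such paths, and Lemma 3(3) gives the contradiction. ∎

**Graphs with an Excluded Minor.** To leave the plane we will delete a set $Z$ of $O(m)$ vertices. Putting $Z$ back into every bag would ruin the adhesion. The next lemma avoids this. The constant $d$ is that of Lemma 2.

**Lemma 6.** *Let $G$ be $K_t$-minor-free, let $G-Z$ have an $(a,w)$-decomposition, and let $K\ge(d+2)a$. Then every $K$-unbreakable set $W$ of $G$ has size $O(K(|Z|+1)(w+|Z|))$.*

*Proof.* Call a piece of $G-Z$ *heavy* if it contains more than $K$ terminals, and *light* otherwise. A heavy piece *owns* the terminals in its core and in its light children.

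The children of a piece $C$ have all their neighbors in $C_0\cup N(C)\cup Z$, a set of size at most $w+|Z|$. Light children with the same neighborhood of size at most $d$ contain at most $3K$ terminals in total. Otherwise they could be split into two groups with more than $K$ terminals each, against unbreakability. By Lemma 2, a heavy piece thus owns at most $\beta=O(K(w+|Z|))$ terminals. The same bound holds for all light components of $G-Z$ together.

If there are two or more minimal heavy pieces, each has more than $K$ neighbors in $G$, and so more than $d$ in $Z$. Hence there are at most $d|Z|+1$ of them. The forest of heavy pieces therefore splits into $O(|Z|+1)$ chains, in which every piece but the last has exactly one heavy child.

Cut each chain $C_1\supset C_2\supset\cdots$ greedily into sets $U=C_i\setminus C_j$ containing between $K+1$ and $K+\beta$ terminals. At most $K+\beta$ owned terminals are left over per chain. The set

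$$\big((N(C_i)\cup N(C_j))\setminus Z\big)\cup(N(U)\cap Z)$$

is the separator of a separation with $U$ on one side and $C_j$ on the other. By unbreakability, $U$ has more than $K-2a\ge da$ neighbors in $Z$.

Since $C_i$ is connected, every component of $U$ contains a neighbor of $C_j$. So $U$ has at most $a$ components, and one of them has more than $d$ neighbors in $Z$. The sets $U$ are disjoint, so by Lemma 2 there are at most $d|Z|$ of them in total. Hence $|W|\le|Z|+O((|Z|+1)(K+\beta))$. ∎

We use the graph minor structure theorem [26] in the following form. There is $p=p(t)$ such that every $K_t$-minor-free graph has a tree decomposition of adhesion at most $p$ in which each torso, after deleting at most $p$ *apex* vertices, is the union of:

- a graph $H_0$ drawn on a surface of Euler genus at most $p$;
- at most $p$ disjoint *vortices*.

Each vortex meets $H_0$ exactly in its *society* $v_1,\dots,v_n$. These vertices lie in this order on the boundary of a disk whose interior avoids $H_0$, and the disks are disjoint. The vortex has a path decomposition with bags $Y_j\ni v_j$ of size at most $p$.

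We also use two facts about surfaces. First, Euler genus is additive over blocks [21]. Second, a graph of bounded Euler genus without an $n\times n$ grid minor becomes planar after deleting $O(n)$ vertices. The reason is that face-width $\theta$ forces a grid minor of side $\Omega(\theta)$ [4, 25], and deleting the vertices on a noncontractible curve lowers the genus of each resulting part.

**Theorem 7.** *There is $c=c(t)$ with the following property. If $k\le m$ and $G$ has neither a $K_t$ minor nor a $k\times m$ grid minor, then every $ck$-unbreakable set has at most $cm^7$ vertices. In particular, $G$ has a $(ck,cm^7)$-decomposition.*

*Proof.* Call a decomposition *good* if it is an $(O(k),O(m^6))$-decomposition. By Lemma 6 with $Z=\emptyset$ and Theorem 1, it suffices to show that $G$ has a good decomposition.

Let $B$ be a bag from the structure theorem. Obtain $G^B$ from $G[B]$ by making $N(C)$ a clique for each component $C$ of $G-B$. This is a spanning subgraph of the torso, so it has the same structure. Let $J$ be its surface part together with a path $v_1\cdots v_n$ through each society. We can add to $J$ one *hub* per vortex, adjacent to its society, and the Euler genus stays at most $p$.

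We claim that $J$ has no $(4k+3)\times c_1m$ grid minor, for a large constant $c_1$. Suppose that it has one, and call the branch sets *cells*. For each vortex, mark a column if one of its cells, other than the first and the last, meets the society.

Any five marked columns span a subgrid that becomes nonplanar when the hub is added. Indeed, the subgrid has a unique embedding, and the hub joins two interior cells that share no face. By additivity of genus, each vortex marks at most $5p+4$ columns.

Drop the first and last rows. For large $c_1$ there are $p+1$ disjoint runs of $4m+1$ unmarked columns. The cells of one run induce a planar subgraph of $J$. It contains no society vertex, so it is an induced subgraph of $G^B$. Two interior cells of this run are adjacent only if they share a face of the grid.

In this run, take the $3\times3$ squares of cells centered at $(4i-1,4j-1)$ for $i\le k$ and $j\le m$. Between two neighboring squares, take the cell midway between their centers as a *connector*. Among these sets, the only adjacencies in $G^B$ are between a connector and its two squares.

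Enlarge each set by all components of $G-B$ adjacent to it. The enlarged sets are connected in $G$, and sets that were nonadjacent remain disjoint. The enlarged squares, joined by paths through the enlarged connectors, form a $k\times m$ grid minor of $G$. This proves the claim.

Consequently $J-Z$ is planar for some set $Z$ of size $O(m)$. Lemma 5 and Theorem 1, applied to each component, give an $(O(k),O(km^3))$-decomposition of $J-Z$. The graph $J$ has bounded genus and so excludes a fixed clique minor. Lemma 6 and Theorem 1 therefore give a good decomposition of $J$.

Replace every society vertex $v_j$ in its bags by $Y_j$, and add the apex vertices to all bags. For each vortex vertex $x$, the vertices $v_j$ with $x\in Y_j$ form a path in $J$. So the result is a tree decomposition of $G^B$. If that path meets two adjacent bags, it meets their intersection. Hence the decomposition is still good.

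Finally, proceed bottom-up through the pieces of the decomposition from the structure theorem. For a piece $C$ with topmost bag $B$, restrict the good decomposition of $G^B$ to $C_0\cup N(C)$. Add the at most $p$ vertices of $N(C)$ to each of its bags. Every child $C'$ is a component of $G-B$, so $N(C')$ is a clique of $G^B$ and lies in some bag. Attach the decomposition built for $C'$ at that bag. This yields a good decomposition of $G$. ∎

## 4 Algorithms for Credulous Counting by Exploiting Adhesion

We use tables of the usual kind [8, 10], but store them only at the boundaries of pieces. Cores are handled by exhaustive search.

**Proposition 8.** *Given a framework with $n$ arguments and an $(a,w)$-decomposition of its $K_t$-minor-free underlying graph, every problem of level $\ell$ can be solved in time $\exp_\ell(O(a))^{O(w)}\cdot n^{O(1)}$.*

*Proof.* For admissible, complete and stable semantics, the *base conditions* are their defining label conditions. For preferred and semi-stable semantics they are (L1)–(L3), and for stage semantics they are (L1)–(L2).

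For $C\subseteq A$, a *partial solution* is a labeling of $C\cup N(C)$ that satisfies the base conditions at all arguments of $C$ and on all attacks with an end in $C$. Its *signature* records the labels on $N(C)$. It also records which members of $N(C)$ have, within $C$, the attacker that (L2) or (L4) requires. If $|N(C)|\le a$, there are at most $6^a$ signatures.

For the first three semantics, the *type* of a partial solution is its signature. For the other three, preorder the labels. Under preferred semantics, in lies above the two other labels, which are tied. Under semi-stable and stage semantics, und lies below the two other labels, which are tied.

A *rival* of a partial solution is a partial solution that is at least as high at every argument of $C$. It is *strict* if it is higher at one of them. The type now consists of the signature and the set of pairs (signature, strictness) of all rivals.

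For #Cred, the *objects* for $C$ are the partial solutions that label $q$ in if $q\in C$. For #PCred, the objects are the subsets of $P\cap C$. The type of such a subset is the set of types of the #Cred objects that project to it. In each case there are at most $M=\exp_\ell(O(a))$ types. The *table* of $C$ stores the number of objects of each type. The answer can be read from the table of $A$.

Suppose that $C$ is the disjoint union of a set $C_0$ and pairwise nonadjacent sets $C_1,\dots,C_s$. A partial solution for $C$ consists of a labeling of $C_0\cup N(C)$ and partial solutions for the $C_i$. Whether these fit together, and the resulting signature, depend only on that labeling and on their signatures.

Rivals and projections split in the same way. So the type of an object for $C$ is determined by its part outside the $C_i$ and by its types at the $C_i$. It is found by trying all labelings of $C_0\cup N(C)$ and all choices of members of these types. Multiplying the stored counts and summing gives the table of $C$ in time $(3^{|C_0\cup N(C)|}M^s)^{O(1)}n^{O(1)}$.

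Process the pieces bottom-up. At each piece, first merge the children that have equal neighborhoods, two at a time, using the above with $C_0=\emptyset$. By Lemma 2, at most $dw+1$ sets remain. Combine them with the core. Finally, merge the components in the same way. ∎

**Theorem 9.** *Every problem of level $\ell\in\{2,3\}$ can be solved in time $\exp_\ell(O(\kappa_\ell(G)))\cdot n^{O(1)}$ for instances on a $K_t$-minor-free graph $G$. No decomposition needs to be supplied.*

*Proof.* Let $G'$ be the underlying graph of the instance. It is $K_t$-minor-free. Moreover, $\kappa_\ell(G')\le\kappa_\ell(G)+1$. This holds because a grid with both sides at least three has minimum degree three once its corners are suppressed, and subdivisions create no such minor.

For $k=2,3,\dots$ and $m=\exp_{\ell-1}(k)$, run the algorithm of Theorem 1 with $K=ck$ until all bags have at most $cm^7$ vertices. By Theorem 7 this happens for some $k\le\kappa_\ell(G')+1$. Then $a=O(k)$ and $w\le\exp_{\ell-1}(O(k))$, so Proposition 8 gives the bound. ∎

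## 5 Lower Bounds

We first express satisfiability by programs with few registers. We then lay out these programs along a thin grid.

**Programs.** A *program* $\Pi(z,y)$ of *width* $\rho$ has $\rho$ Boolean registers. Initially the first ones hold a nonempty string $y$, and the others hold $1$. An instruction either reads the next bit of $z$ into a register, or writes into a register the NOR of one or two other registers. A designated register holds the result. The *length* is the number of instructions.

Let $\varphi(x)$ be a 3-CNF formula with $N$ clauses and $\nu\le3N$ variables, with no variable repeated in a clause. Write $\#\varphi$ for its number of models.

Define $\Pi_2(x,y)$ to return $1$ exactly if $y$ is the number of a clause that $x$ falsifies. It first checks that $y$ is a valid number. After reading a variable, it goes through the occurrences of that variable, and clears the result if a true one lies in clause $y$. Its width is $O(\log N)$ and its length is $O(N\log N)$.

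**Lemma 10.** *From a program $\Pi(z,y)$ of width $\rho\ge2$ and length $s$ one can compute a program $\Pi'(z,u,y')$ of width $O(\log\rho)$ and length $O(s\rho\log\rho)$, which reads $z$ and $u$, such that*

$$\exists y\ \Pi(z,y)=1\iff\exists u\,\forall y'\ \Pi'(z,u,y')=0 .$$

*Moreover, for every $z$ some $u,y'$ give $\Pi'(z,u,y')=1$.*

*Proof.* The string $u$ lists the alleged register contents at all $s+1$ moments of a run, and $y'$ names a register. The program reads $u$ in order, and reads a bit of $z$ whenever $\Pi$ does. It returns $1$ if it finds one of the following errors:

- an initial constant is wrong;
- an instruction writes a wrong value;
- the final result is $0$;
- register $y'$ changes at an instruction that does not write it.

These tests need $O(1)$ stored bits besides $y'$. The list describes an accepting run exactly if no $y'$ reveals an error. Any list with final result $0$ proves the last claim. ∎

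Let $\Pi_3$ be the result of applying Lemma 10 to $\Pi_2$.

**Circuits.** Read in, out and und as $1$, $0$ and undefined. In a complete labeling, every argument is the three-valued NOR of its attackers. So an acyclic framework with designated inputs is a NOR circuit. Its labels are monotone: making inputs defined never changes a defined label.

**Lemma 11.** *A program of width $\rho$ and length $s\ge1$ is realized by a NOR circuit with the following properties.*

1. *On Boolean inputs, its outputs are the final register contents. If any input is undefined, then all outputs are undefined.*
2. *Its graph has maximum degree three and is a minor of an $O(\rho)\times O(\rho s)$ grid. The inputs $y$ lie on the left side and the outputs on the right side, both in register order.*

*Proof.* Represent the registers by horizontal wires. Put $c=\mathrm{NOR}(u,v)$. The gadget $\mathrm{NOR}(\mathrm{NOR}(u,c),\mathrm{NOR}(v,c))$ computes $u\leftrightarrow v$. It can be drawn between the two wires, and its output is undefined if $u$ or $v$ is. As in [20], three such gadgets swap two adjacent wires without a crossing. If either wire is undefined, then both become undefined.

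Each instruction takes $O(\rho)$ swaps and one local gadget. A read instruction ends a wire and restarts it at a new input. Double negations split wires while keeping degrees at most three.

Add one register that is never written. Initially and after every instruction, swap each adjacent pair twice, going down through the wires and then up. This sweep preserves Boolean contents, and it spreads an undefined value to all wires. The extra register keeps that value until the next sweep. This proves (1).

The circuit consists of $O(\rho s)$ consecutive blocks. Each has straight wires and one planar gadget from a fixed finite list. With constant spacing between wires, each block is a minor of a grid with a constant number of columns. This proves (2). ∎

**Theorem 12.** *There are constants $\delta>0$ and $k_0$ such that the following holds for every problem of level $\ell\in\{2,3\}$. Suppose we are given a graph $G$, a $k\times\exp_{\ell-1}(k)$ grid minor of $G$ with $k\ge k_0$, and a formula $\varphi$ with $N\le\exp_{\ell-1}(\delta k)$ clauses. Then one can compute in polynomial time an instance on $G$ whose answer yields $\#\varphi$ in polynomial time.*

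*Proof.* Take the circuit of a program $\Pi(z,y)$, and let $o$ be its result argument. To *open* an input $c$, add an argument $\bar c$ with attacks in both directions between $c$ and $\bar c$. This pair has three complete labelings, which give $c$ the values $1$, $0$ and undefined. We build three frameworks.

*Admissible, complete and stable semantics.* Open all inputs and put $q=o$. By Lemma 11, the complete extensions containing $q$ correspond to the Boolean pairs with $\Pi(z,y)=1$, and they are all stable.

Let $E$ be admissible and contain $q$. Give an input the value $1$ if $c\in E$, the value $0$ if $\bar c\in E$, and leave it undefined otherwise. By induction along the circuit, every member of $E$ evaluates to $1$, since each of its attackers is attacked by $E$. So the inputs are Boolean and $\Pi(z,y)=1$.

Under all three semantics, the projections to the inputs $z$ are therefore the strings with $\exists y\ \Pi(z,y)=1$.

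*Semi-stable and stage semantics.* Open all inputs and add an argument $q$ attacked by $o$. Following [9], add self-attacking *markers*. There is one attacked by $o$. For each input $c$ of $z$, there is one attacked by $c$ and one attacked by $\bar c$.

The conflict-free sets whose range contains all non-markers are exactly the Boolean evaluations $E_{z,y}$. They are admissible. Their ranges are incomparable for different $z$.

A conflict-free set containing $q$ misses the marker of $o$, and has at most one marker per input in its range. So its range lies within that of some $E_{z,y}$. If its range is maximal, it is itself a Boolean evaluation. Under both semantics, the extensions containing $q$ are thus the sets $E_{z,y}$ such that $\Pi(z,y')=0$ for all $y'$.

*Preferred semantics.* Extend the program to keep $y$ and finally replace each $y_j$ by $y_j\leftrightarrow\Pi(z,y)$. Open only the inputs $z$. Connect the $j$-th output to the input $y_j$ by a path of two attacks. These paths nest above the circuit and need $O(\rho)$ extra rows. Let $q$ be an unattacked argument.

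In a complete labeling, either all $y_j$ are undefined, or all inputs are Boolean and $\Pi(z,y)=1$. Conversely, every such choice gives a complete labeling. By monotonicity, the preferred extensions are of two kinds:

- one containing $o$ for each Boolean pair with $\Pi(z,y)=1$;
- one without $o$ for each Boolean $z$ that belongs to no such pair.

*Counting.* Use $\Pi_2$ at level 2 and $\Pi_3$ at level 3. Let $P$ consist of the inputs $x$, together with $o$ under preferred semantics. Let $|c_j|$ be the size of the $j$-th clause. The descriptions above and Lemma 10 give the following answers.

| Problem | Semantics | Answer |
|---|---|---|
| #PCred | admissible, complete, stable, semi-stable, stage | $2^\nu-\#\varphi$ |
| #PCred | preferred | $2^{\nu+1}-\#\varphi$ |
| #Cred | semi-stable, stage | $2^{\lvert y\rvert}\cdot\#\varphi$ |
| #Cred | preferred | $\#\varphi+\sum_j2^{\nu-\lvert c_j\rvert}$ |

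*Embedding.* After inserting double negations where needed, each framework has maximum degree three. Its graph is a minor of a grid with $N\log^{O(1)}N$ columns. This grid has $O(\log N)$ rows at level 2 and $O(\log\log N)$ rows at level 3. For small $\delta$ and large $k_0$, it fits into the given grid.

A minor of maximum degree three is a topological minor. So we find a subdivision of the framework's graph in $G$. The added arguments $\bar c$, the markers, and the added query lie on pendant paths, which we truncate to their original lengths.

Every other edge represents a single attack. If its path in $G$ has even length, subdivide one of its edges. Then direct the path like the attack. This only inserts double negations, so the analysis above is unaffected. ∎

**Runtime Bounds.** Lower bounds of this kind are usually based on the exponential time hypothesis. Recent preprints report its refutation, with running time $2^{O(N/\sqrt{\log N})}$ for $N$ clauses [12]. The following assumption is consistent with that bound. It is nonuniform because we allow arbitrary classes of graphs.

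**Hypothesis 13.** *There is $\varepsilon>0$ such that, for all sufficiently large $N$, no Boolean circuit of size $2^{N^\varepsilon}$ decides satisfiability of 3-CNF formulas with at most $N$ clauses.*

**Theorem 14.** *Assume Hypothesis 13, and fix a problem of level $\ell\in\{2,3\}$. Let $\mathcal G$ be any class of $K_t$-minor-free graphs, and let $f\colon\mathcal G\to[1,\infty)$ satisfy $|V(G)|\le\exp_\ell(f(G))$. The problem can be solved on all instances on graphs $G\in\mathcal G$ in time $\exp_\ell(O(f(G)))$ if and only if $\kappa_\ell(G)=O(f(G))$ on $\mathcal G$.*

*Proof.* One direction is Theorem 9. For the other, suppose that $f(G)=o(k)$ along a sequence of graphs in $\mathcal G$, where $k=\kappa_\ell(G)$. Then $k\to\infty$. Put $N=\lfloor\exp_{\ell-1}(\delta k)\rfloor$.

Hardwire $G$ and its grid minor into the reduction of Theorem 12, and compose it with the assumed algorithm. This decides satisfiability for $N$ clauses by a circuit of size $\exp_\ell(o(k))=2^{N^{o(1)}}$. As this holds for infinitely many $N$, it contradicts the hypothesis. ∎

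**Corollary 15.** *Assume Hypothesis 13, and fix a problem of level 2.*

1. *For instances on a class of $K_t$-minor-free graphs $G$, it is solvable in time quasi-polynomial in $|V(G)|$ if and only if $\kappa_2(G)=O(\log\log|V(G)|)$ on that class.*
2. *On $K_t$-minor-free frameworks of treedepth $\tau$, it is solvable in time $2^{2^{O(\sqrt\tau)}}n^{O(1)}$. It is not solvable in time $2^{2^{o(\sqrt\tau)}}n^{O(1)}$, even on planar frameworks.*

*The upper bounds do not need the hypothesis.*

*Proof.* Part (1) is Theorem 14 with $f(G)=\log\log(|V(G)|+3)$. For (2), by Theorems 9 and 14, it suffices to show that the $k\times2^k$ grid has treedepth $\Theta(k^2)$. Repeatedly deleting a middle column gives the upper bound, and subdividing edges once adds at most one.

For the lower bound, consider a strip of at least $2k$ columns with at most $\lfloor k/4\rfloor$ deleted vertices. Its intact rows and columns lie in one *main* component. Delete $\lfloor k/4\rfloor$ further vertices, each time the root of an optimal elimination tree of the current main component. Each deletion lowers the treedepth of that component.

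One half of the strip now has at most $\lfloor k/4\rfloor$ deleted vertices, and its main component lies in that of the whole strip. We can repeat this $\Omega(k)$ times. ∎

The same method covers towers of every height. View a quantified NOR circuit as a digraph, and define instances on $G$ as before.

**Proposition 16.** *For every fixed $\ell\ge2$, Theorems 9 and 14 also hold for evaluating quantified NOR circuits with $\ell$ quantifier blocks.*

*Proof.* By negating, we may assume that the innermost block is existential. Treat the gate values as part of that block. They form a stable labeling in which the inputs are exempt from (L2) and the output has a prescribed label.

For a piece, the type of an assignment to the first $\ell-1$ blocks is the set of signatures of its completions. For $1\le j<\ell-1$, the type of an assignment to the first $j$ blocks is the set of types of its extensions to block $j+1$. The table lists the types that occur for the first block. There are $\exp_\ell(O(a))$ of them, and they compose as in Proposition 8. This gives the upper bound.

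For the lower bound, apply Lemma 10 a total of $\ell-2$ times to $\Pi_2$. Satisfiability of $\varphi$ becomes a statement with $\ell$ alternating blocks about a program of length $N\log^{O(1)}N$. Its width is of the order of the $(\ell-1)$-fold logarithm of $N$. Lemma 11 and the embedding in Theorem 12 place it on $G$ for $N\le\exp_{\ell-1}(\delta\kappa_\ell(G))$, where $\delta$ now depends on $\ell$. The proof of Theorem 14 then applies unchanged. ∎

## 6 Conclusion and Outlook

On graphs that exclude a fixed minor, the double and triple exponential counting problems of Fichte, Hecher, and Meier are governed by thin grids. A tower of height $\ell$ in $k$ is avoidable unless the graph contains a grid of width $\Omega(k)$ whose length is a tower of height $\ell-1$. Under Hypothesis 13, and with one subdivision allowed per edge, such a grid also forces the tower.

We leave general graphs open. There, complete bipartite minors give further large unbreakable sets, and a bag can have superlinearly many distinct child neighborhoods. It would also be useful to find the best exponents of $m$ in Lemma 5 and Theorem 7, and to classify the problems when subdivisions are forbidden.
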